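# Closed Streamlines in Local Likelihood Scale-Space: A Characterization of the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

With two or more covariates, local linear likelihood attaches a slope vector to each location. These vectors come from separate fits and need not form a gradient. We ask whether a streamline of the slopes, drawn in coordinates that standardize the kernel, can point uphill at every step and still return to its start. We work with generalized linear models whose log-likelihood is strictly concave. For the Gaussian kernel such a loop is impossible, whatever the data and the bandwidth, because the slope field is the gradient of the Nadaraya–Watson smooth in a Riemannian metric. Among bounded nonnegative kernels with finite moments, no other kernel has this property. For each of the others, each smooth positive nonuniform design density and each small bandwidth, some smooth regression function gives the theoretical slope field a closed streamline. One function serves for all small bandwidths if the kernel has a nonzero third or fourth cumulant. For Lipschitz kernels and a fixed bandwidth, the loop persists in large samples, with slopes bounded away from zero.

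**Key words:** Gaussian kernel, Generalized linear models, Local likelihood, Scale-space, SiZer, Streamlines.

## 1 Introduction

Local likelihood (Tibshirani and Hastie, 1987; Fan et al., 1995) smooths binary and count responses by fitting a generalized linear model around each location. SiZer (Chaudhuri and Marron, 1999) inspects the slopes of a smoother at many bandwidths and marks those that differ significantly from zero. Li and Marron (2005) and Park and Huh (2013) combined the two methods. In their Section 5, Park and Huh outlined a version for several covariates. It leaves the kernel unspecified and uses the fitted local slopes as partial derivatives.

For one covariate there is a classical reason to choose the Gaussian kernel: Gaussian convolution creates no zero crossings as the bandwidth grows (Babaud et al., 1986; Chaudhuri and Marron, 2000). In two dimensions it can create extrema (Lifshitz and Pizer, 1990), and the axiomatic characterizations that remain concern linear filters (Lindeberg, 1994). A second dimension also changes the display. Godtliebsen et al. (2002) showed the significant gradient of a density estimate by its streamlines, and such curves are now objects of inference (Genovese et al., 2009; Arias-Castro and Qiao, 2026). In that setting a streamline climbs an actual surface, so it cannot close. Local likelihood slopes are not obtained by differentiating a surface. Can their streamlines form an endless staircase, significantly uphill all the way round?

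In this paper we show that the answer depends on the kernel. We assume a strictly concave log-likelihood and a standardized bounded kernel with finite moments. For the Gaussian kernel, one function increases along every nonconstant streamline, whichever family and link are used (Theorem 1). Every other kernel admits closed streamlines under every smooth positive nonuniform design, at all small bandwidths, for a suitable regression function (Theorem 2). For Lipschitz kernels these loops survive estimation (Theorem 3). With three covariates, the slope field can even imitate an arbitrary smooth planar vector field on a thin slab (Theorem 4).

The closest earlier work concerns the mean shift. With Gaussian weights, differentiating a local mean in the location produces a local covariance, an identity of the kind used by Fukunaga and Hostetler (1975). Cheng (1995) singled out the Gaussian as a kernel that is its own "shadow". Franz et al. (2026) showed that differences of normalized mean shift fields have no curl for the Gaussian kernel, and in general have curl for other kernels. Our problem differs in three respects. First, curl does not decide it, since the Gaussian slope field has curl too. Second, we construct closed streamlines, which prevent the field from being a gradient in any metric, and we do so without assuming any symmetry of the kernel. Third, the estimator is nonlinear and in general has no closed form.

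Section 2 defines slope fields and their streamlines, and Section 3 works out two examples. Section 4 contains the theorems and their proofs. Section 5 discusses their scope, and two technical arguments are given in Section 6.

## 2 Local Likelihood Streamlines

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. The covariate lies in a compact convex set $\mathcal X\subset\mathbb R^d$, $d\ge2$, with nonempty interior $\mathcal X^\circ$. Given $X$, the response follows a one-parameter exponential family with cumulant function $b$ and mean $m(X)$. The possible means form an open interval $\mathcal Y$, and $E|Y|<\infty$. For a link $g$, put $\tau=(g\circ b')^{-1}$. Up to a term free of $z$, the log-likelihood is
$$\ell(z,y)=y\tau(z)-b(\tau(z)).$$
Its derivatives in $z$ are denoted by $\ell_1$ and $\ell_2$, so that $\ell_1(z,y)=\tau'(z)\{y-g^{-1}(z)\}$.

Let $Q$ be either the empirical distribution or the distribution of $(X,Y)$. For a kernel $K$ and a bandwidth $h$, write $E_x$ for expectation under the probability measure proportional to $K((u-x)/h)\,Q(du,dy)$. The local linear likelihood is
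$$L_x(\alpha,\beta)=E_x\,\ell(\alpha+\beta\cdot X,\,Y).\tag{1}$$
We say that the fit exists at $x$ if the weights have positive mass and (1) has a unique maximizer $(\alpha_h(x),\beta_h(x))$. We call $\beta_h$ the *empirical* or the *theoretical slope field*, according to the choice of $Q$. We also use the Nadaraya–Watson smooth and the local covariance,
$$\bar m(x)=E_xY,\qquad C(x)=E_x\big[(X-x)\{Y-\bar m(x)\}\big].$$

A *streamline* is a solution of $\dot x=\beta_h(x)$. It is *closed* if it is periodic and not constant.

Closed streamlines will be found as follows. Let $\gamma$ be an oriented circle with unit tangent $T(y)$, and let $\delta>0$ be less than its radius. The tube $\{y+v: y\in\gamma,\ v\perp T(y),\ |v|\le\delta\}$ is a *trap* for a Lipschitz field $\beta_h$ if
$$T(y)\cdot\beta_h(y+v)>0\ \text{ for }|v|\le\delta,\qquad v\cdot\beta_h(y+v)<0\ \text{ for }|v|=\delta.\tag{2}$$
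A streamline that starts in a trap stays there, and its angular coordinate increases at a rate bounded below. The first return map is therefore a continuous map of a cross-sectional disc into itself. By Brouwer's fixed point theorem, every trap contains a closed streamline.

**Remark.** We take $K$ to have mean zero and identity covariance matrix. A bandwidth matrix $B$, as in Park and Huh (2013), reduces to the present case by a linear change of the covariates. Streamlines then solve $\dot x=BB^\top\beta(x)$, and do not depend on the units of measurement. Park and Huh define their theoretical surface as an expectation. For Bernoulli responses the estimator fails to exist with positive probability, so we use the population maximizer of (1) instead.

## 3 An analytic study

### 3.1 Curl without closed streamlines

Take the Gaussian kernel, normal responses with the identity link, two independent covariates and $m(u)=u_1u_2$. The covariates remain independent under $E_x$, so the theoretical field is $\beta_h=(E_xX_2,\ E_xX_1)$. If $\sigma_j^2(x)$ is the variance of the $j$th covariate under $E_x$, then
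$$\partial_1\beta_{h,2}-\partial_2\beta_{h,1}=\{\sigma_1^2(x)-\sigma_2^2(x)\}/h^2 .$$
The field is thus not a gradient in general. By Theorem 1, it nevertheless has no closed streamline.

### 3.2 An endless staircase

Let $X$ be uniform on $[0,1]^2$. Let $K$ be the product of two copies of a symmetric, bounded, compactly supported density with variance one and fourth cumulant $\kappa_4\ne0$. For the Epanechnikov kernel, $\kappa_4=-6/7$. Put $\nu=(\cos\theta,\sin\theta)$ and $T=(-\sin\theta,\cos\theta)$, and write $x=(\tfrac12,\tfrac12)+\tfrac14(1+w)\nu$. The components $Z_\nu,Z_T$ of a vector $Z$ with density $K$ satisfy
$$EZ_T^3Z_\nu=-EZ_TZ_\nu^3=\tfrac{\kappa_4}{4}\sin4\theta,\qquad p(\theta):=EZ_T^2Z_\nu^2=1+\tfrac{\kappa_4}{2}\sin^22\theta>0 .$$
Let $\phi$ be a smooth function that equals $-aw^2/2+a_3w^3/6$ near the circle $w=0$, where
$$a=1-\tfrac18\sin8\theta,\qquad a_3=-3a-\frac{24}{\kappa_4}\,p\sin4\theta .$$
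Take $m=m_0+t\phi$ with $m_0\in\mathcal Y$ and a small $t>0$. This function has a perfectly level circular ridge.

A Taylor expansion gives
$$h^{-2}C=t\{\nabla\phi+h^2W+O(h^3)\},\qquad W=\tfrac16E\{Z(Z\cdot\partial)^3\}\phi .$$
On the circle, $\nabla^2\phi=-16a\,\nu\nu^\top$. Differentiating along the circle gives the directional derivatives $\phi_{\nu\nu T}=-64a'$, $\phi_{\nu TT}=-64a$ and $\phi_{TTT}=0$. Also $\phi_{\nu\nu\nu}=64a_3$. Hence
$$T\cdot W=64\Big\{-\frac{p\,a'}{2}-\frac{\kappa_4}{24}(a_3+3a)\sin4\theta\Big\}=32\,p(\theta)>0 .$$
By Lemma 2 and the last step in the proof of Theorem 2(i), the theoretical slope field has a trap around the ridge for all small $h$. This holds for both the Bernoulli and the Poisson likelihood. The level ridge is displayed as rising counterclockwise all the way round.

## 4 Theoretical results

Throughout, "smooth" means infinitely differentiable, and regression functions take values in $\mathcal Y$. We use the following conditions.

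**(A.1)** The link is a smooth bijection from $\mathcal Y$ to $\mathbb R$ with $g'>0$, and $\ell_2(z,y)<0$ for all $z$ and all $y$ in the closure of $\mathcal Y$.

**(A.2)** $K$ is a bounded probability density with finite moments of all orders, mean zero and identity covariance matrix.

**(A.3)** $X$ has a density $f$ that is smooth and positive on $\mathcal X$.

Condition (A.1) covers logit and probit models, log-linear Poisson models and least squares.

**Lemma 1** *Suppose that (A.1) and (A.2) hold and that the fit exists at $x$.*

(i) *There is a symmetric positive definite matrix $G(x)$ such that $C(x)=h^2G(x)\beta_h(x)$.*

(ii) *Suppose also that $K$ is Lipschitz, or that $Q$ is the population distribution, (A.3) holds and $m$ is smooth. Then the fit exists and is Lipschitz near $x$.*

*Proof.* (i) Under $E_x$ the covariate is not confined to a hyperplane, since otherwise $L_x$ would be constant along a line through its maximizer. Hence $L_x$ has a negative definite Hessian everywhere. Its upper level sets are compact, because it is concave with a unique maximizer. The profile $\Pi(\beta)=\max_\alpha L_x(\alpha,\beta)$ is therefore smooth. With $\iota=-\ell_2(\alpha+\beta\cdot X,Y)$ evaluated at the maximizing $\alpha$,
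$$-\nabla^2\Pi(\beta)=E_x\{\iota\,(X-c)(X-c)^\top\},\qquad c=E_x(\iota X)/E_x\iota .\tag{3}$$
This matrix is positive definite. At $\beta=0$ the maximizing $\alpha$ is $z_*=g(\bar m(x))$, so $\nabla\Pi(0)=\tau'(z_*)C(x)$. Since $\nabla\Pi(\beta_h(x))=0$, the claim holds with
$$G(x)=-\frac1{h^2\tau'(z_*)}\int_0^1\nabla^2\Pi(t\beta_h(x))\,dt .\tag{4}$$

(ii) The unnormalized criterion and its derivatives in $(\alpha,\beta)$ are Lipschitz in $x$, locally uniformly in $(\alpha,\beta)$. This is clear when $K$ is Lipschitz. In the other case each has the form $\int F(u)K((u-x)/h)\,du$, with $F$ smooth on $\mathcal X$ and zero outside. Then we use the boundedness of $K$ and the bound $\|F(\cdot+x)-F(\cdot+x')\|_1=O(|x-x'|)$. The implicit function theorem with a Lipschitz parameter now applies to the score equations. ■

The first theorem is exact and needs no condition on the design.

**Theorem 1** *Suppose that (A.1) holds and $K$ is Gaussian. Fix any $h>0$, and consider the empirical or the theoretical field on the open set $D$ where the fit exists. Then*
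$$\beta_h=G^{-1}\nabla\bar m\tag{5}$$
*with $G$ smooth, symmetric and positive definite. Moreover:*

(i) *$\bar m$ increases strictly along every nonconstant streamline, so no streamline is closed.*

(ii) *A streamline that stays in a compact subset of $D$ for all $t\ge0$ has finite length and converges to a zero of $\beta_h$.*

(iii) *The zeros of $\beta_h$ are the critical points of $\bar m$ in $D$. At a zero, the Jacobian of $\beta_h$ has real eigenvalues, with the same numbers of positive and negative ones as $\nabla^2\bar m$.*

(iv) *Let $c(x)$ be the centroid in (3) at the fitted parameters. Then $d(\alpha_h+\beta_h\cdot c)=\beta_h\cdot dc$.*

*Proof.* Gaussian weights satisfy $\nabla_x\log K((u-x)/h)=(u-x)/h^2$, so $\nabla\bar m=h^{-2}C$. Lemma 1 gives (5). Smoothness follows from the implicit function theorem and (4).

(i) Along a streamline, $d\bar m/dt=\beta_h^\top G\beta_h$. This is positive unless the streamline is constant.

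(ii) We follow the standard argument of Łojasiewicz; see Absil et al. (2005). Let $x_*$ be a limit point of a nonconstant streamline, so that $\bar m(x(t))$ increases to $\bar m(x_*)$. The function $\bar m$ is real analytic. By the gradient inequality of Łojasiewicz (1965), there are $c_1>0$ and $\omega\in(0,1)$ such that $|\nabla\bar m|\ge c_1|\bar m-\bar m(x_*)|^\omega$ near $x_*$. On the compact set, (5) gives $d\bar m/dt\ge c_2|\nabla\bar m||\dot x|$ with $c_2>0$. Thus, while $x(t)$ is near $x_*$,
$$-\frac{d}{dt}\{\bar m(x_*)-\bar m(x(t))\}^{1-\omega}\ge(1-\omega)c_1c_2|\dot x| .$$
Once the streamline is close enough to $x_*$, this bound on its length prevents it from leaving the neighbourhood. It therefore has finite length and converges. The limit of a streamline is a zero of the field.

(iii) At a zero the Jacobian is $G^{-1}\nabla^2\bar m$, which is similar to $G^{-1/2}(\nabla^2\bar m)G^{-1/2}$. Apply Sylvester's law of inertia.

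(iv) Differentiate the score equation $\int\ell_1(\alpha_h+\beta_h\cdot u,y)K((u-x)/h)\,dQ=0$ in $x$. The derivative of the kernel contributes a multiple of $E_x\{\ell_1\,(X-x)\}$, which vanishes by the score equations. What remains is $d\alpha_h+c\cdot d\beta_h=0$, and this is the claim. ■

By (iii), the locations and types of nondegenerate peaks, pits and saddles do not depend on the family or the link. By (iv), the slopes become an ordinary gradient when they are plotted at $c(x)$, wherever $c$ is a diffeomorphism. For least squares, $c(x)=E_xX$ is the centre of mass used by Mammen and Marron (1997).

We turn to the converse. For $Z$ with density $K$, put $M_j(\zeta)=E(\zeta\cdot Z)^j/j!$. Define the formal series $M=\sum_jM_j$ and $\Lambda=\log M=\sum_j\Lambda_j$, where $\Lambda_j$ is homogeneous of degree $j$.

**(A.4)** Either (a) $K$ is not Gaussian and $f$ is not constant, or (b) $f$ is constant and some $M_j$ is not rotation invariant.

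In case (a), let $r\ge3$ be the least index with $\Lambda_r\ne0$, and put $q=\nabla\Lambda_r$. Such an index exists because the normal distribution is determined by its moments. In case (b), let $r\ge3$ be the least index for which $M_r$ is not rotation invariant, and put $q=\nabla M_r$. In both cases define
$$\epsilon=h^{r-2},\qquad \mathcal A\phi=f^{-1}\{q(\partial)(f\phi)-\phi\,q(\partial)f\}.$$
The next four lemmas concern theoretical fields. Fix $m_0\in\mathcal Y$.

**Lemma 2** *Suppose that (A.1)–(A.3) hold. Let $h\to0$ while $x$ varies in a compact subset of $\mathcal X^\circ$ and $m$ varies in a uniformly Lipschitz family of regression functions. If $m(x)\to m_0$ and $h^{-2}C(x)\to0$, then the fit eventually exists at $x$, and*
$$\beta_h(x)=\{g'(m_0)I+o(1)\}\,h^{-2}C(x).$$

*Proof.* Since $\ell$ is affine in $y$, we may replace $Y$ by $m(X)$. Under $E_x$, the vector $Z=(X-x)/h$ has density proportional to $K(z)f(x+hz)$. Hence $E_xZ\to0$, $E_xZZ^\top\to I$ and $E_x|Z|^3=O(1)$. Also $h|Z|$ is bounded. Put $\beta_0=\alpha+\beta\cdot x$. For $|\beta|\le1$ and bounded $\beta_0$,
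$$\ell_j(\beta_0+h\beta\cdot Z,\,m(X))=\ell_j(\beta_0,m(x))+O(h|Z|),\qquad j=1,2 .$$
The function $\ell_1(\cdot,m_0)$ changes sign at $z_0=g(m_0)$. So the maximizing $\beta_0$ exists and tends to $z_0$, uniformly in $|\beta|\le1$. By (3),
$$-\nabla^2\Pi(\beta)=h^2\Big\{\frac{\tau'(z_0)}{g'(m_0)}I+o(1)\Big\}$$
on the unit ball, while $\nabla\Pi(0)=o(h^2)$. Thus $\Pi$ has an interior maximum in the ball, and by strict concavity the fit exists. Now (4) gives $G(x)\to I/g'(m_0)$. ■

The next lemma is a bias expansion of the usual kind (Ruppert and Wand, 1994), arranged so that the terms shared with the Gaussian kernel appear as a gradient. It is proved in the Appendix.

**Lemma 3** *Suppose that (A.2)–(A.4) hold. There are scalar linear differential operators $D_j$ with smooth coefficients, where $D_0$ is the identity and $D_1=0$, such that*
$$h^{-2}C=\sum_{j=0}^{r-2}h^j\,\nabla D_jm+\epsilon\,\mathcal Am+O(\epsilon h).\tag{6}$$
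*This holds uniformly on compact subsets of $\mathcal X^\circ$ and over smooth real functions $m$ with bounded $C^r$ norm.*

On a level ridge, the leading term of (6) vanishes and the motion is governed by the terms of order $\epsilon$. This reduction is the idea behind singular perturbation theory (Fenichel, 1979), though we need only the following elementary form of it.

**Lemma 4** *Suppose that (A.1)–(A.4) hold. Let $\phi$ and $\psi$ be smooth with compact support in $\mathcal X^\circ$, and let $\phi$ and $\nabla\phi$ vanish on a compact set $S\subset\mathcal X^\circ$. Put $W=\nabla\psi+\mathcal A\phi$. For small $h$ there are smooth regression functions $m_h$, bounded in every $C^j$ norm uniformly in $h$, whose slope fields satisfy*
$$\beta_h(y+\epsilon v)=c_0\epsilon\,\{\nabla^2\phi(y)v+W(y)+o(1)\}\tag{7}$$
*as $h\to0$, uniformly over $y\in S$ and bounded $v$. Here $c_0>0$ is a constant.*

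*Proof.* Put $\phi_0=\phi$, and define $\phi_1,\dots,\phi_{r-2}$ recursively by
$$\sum_{j=0}^iD_j\phi_{i-j}=\begin{cases}0,&1\le i<r-2,\\ \psi,&i=r-2.\end{cases}$$
Let $m_h=m_0+t_0\sum_ih^i\phi_i$, where $t_0>0$ is small enough to keep its values in a compact subset of $\mathcal Y$ for $h\le1$. The covariance $C$ is linear in $m$ and vanishes for constant $m$. Hence (6) gives
$$h^{-2}C=t_0\{\nabla\phi+\epsilon W+O(\epsilon h)\}.$$
At $x=y+\epsilon v$ we have $\nabla\phi(x)=\epsilon\nabla^2\phi(y)v+O(\epsilon^2)$ and $m_h(x)\to m_0$. Lemma 2 yields (7) with $c_0=t_0g'(m_0)$. ■

It remains to show that the cross-section of the ridge controls a part of $W$ that is not a gradient.

**Lemma 5** *Suppose that (A.2)–(A.4) hold. Let $w$ be the signed distance to a sphere or hyperplane $H$, and let $\nu=\nabla w$.*

- *If $q(\zeta)=\kappa|\zeta|^{r-2}\zeta$ for a constant $\kappa$, put $k=r-2$ and $\lambda=\kappa\nabla\log f$.*
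- *Otherwise put $k=r-1$, $\kappa=0$ and $\lambda=q(\nu)$.*

*Then $k\ge2$. On $H\cap\mathcal X^\circ$, for every smooth function $a$ and every tangent vector $T$,*
$$T\cdot\mathcal A(aw^k/k!)=T\cdot(\kappa\nabla a+a\lambda).\tag{8}$$
*There are also a point $y_0\in\mathcal X^\circ$ and a unit vector $\nu_0$ such that $\lambda(y_0)$ has a nonzero tangential part whenever $H$ passes through $y_0$ with normal $\nu_0$.*

*Proof.* Put $\chi=aw^k/k!$. On $H$ we have $\chi=0$, so $\mathcal A\chi=f^{-1}q(\partial)(f\chi)$. For a homogeneous polynomial $P$ of degree $k$,
$$P(\partial)(f\chi)=faP(\nu)\quad\text{on }H,$$
since a nonzero term requires every derivative to fall on a different factor $w$.

In the first case, $q$ is a nonzero polynomial, so $\kappa\neq0$ and $r$ is even. Hence $k\ge2$ and $q(\partial)=\kappa\nabla\Delta^{k/2}$. On $H$ we have $\Delta^{k/2}(f\chi)=fa$, and differentiating along $T$ gives (8). This case cannot occur under (A.4)(b), so $f$ is not constant. Choose $y_0$ with $\nabla f(y_0)\ne0$, and $\nu_0$ orthogonal to that vector.

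In the second case, apply the displayed identity to the components of $q$ to obtain (8). If $q(\nu)$ were parallel to $\nu$ for all unit vectors, the homogeneous polynomial with gradient $q$ would be constant on the unit sphere. That is the first case. So a suitable $\nu_0$ exists, and $y_0$ is arbitrary. ■

**Theorem 2** *Suppose that (A.1)–(A.4) hold.*

(i) *For all sufficiently small $h$ there is a smooth regression function $m_h$ whose theoretical slope field at bandwidth $h$ has a trap in $\mathcal X^\circ$, and hence a closed streamline. The functions $m_h$ are bounded in every $C^j$ norm, uniformly in $h$.*

(ii) *If $r\le4$, there is a single smooth regression function whose theoretical slope field has a trap in $\mathcal X^\circ$ at every sufficiently small bandwidth.*

*Proof.* We prove (i) here and (ii) in the Appendix. Take $y_0$ and $\nu_0$ from Lemma 5. Let $H\subset\mathcal X^\circ$ be a small sphere through $y_0$ with outward normal $\nu_0$. Let $\gamma$ be a great circle of $H$ through $y_0$ whose tangent satisfies $T(y_0)\cdot\lambda(y_0)\ne0$. Consider the linear functional
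$$\Gamma(\phi)=\oint_\gamma T\cdot\mathcal A\phi\,ds .$$
For $\chi=aw^k/k!$, formula (8) gives $\Gamma(\chi)=\oint a\,T\cdot\lambda\,ds$. This is nonzero when $a$ is a nonnegative bump concentrated near $y_0$.

Choose $\phi$ with compact support in $\mathcal X^\circ$ so that, near $\gamma$,
$$\phi(x)=-\tfrac12\operatorname{dist}(x,\gamma)^2+t\chi(x).$$
Since $k\ge2$, both $\phi$ and $\nabla\phi$ vanish on $\gamma$. Differentiating along $\gamma$ gives $(\nabla^2\phi)T=0$. For small $t$ we have $v^\top\nabla^2\phi(y)v\le-|v|^2/2$ whenever $y\in\gamma$ and $v\perp T(y)$. Also $\Gamma(\phi)$ vanishes for at most one $t$. Fix a small $t$ with $\Gamma(\phi)\ne0$, and orient $\gamma$ so that $\Gamma(\phi)>0$.

Let $|\gamma|$ be the length of $\gamma$. The function $\Gamma(\phi)/|\gamma|-T\cdot\mathcal A\phi$ integrates to zero over $\gamma$. It is therefore the derivative along $\gamma$ of a smooth function $\psi$, which we extend with compact support. Then $W=\nabla\psi+\mathcal A\phi$ satisfies $T\cdot W=\Gamma(\phi)/|\gamma|$ on $\gamma$.

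Finally, apply Lemma 4 with $S=\gamma$, and put $R=2\max_\gamma|W|+2$. For $y\in\gamma$ and $v\perp T(y)$,
$$T\cdot\{\nabla^2\phi\,v+W\}=T\cdot W>0,\qquad v\cdot\{\nabla^2\phi\,v+W\}\le-R\ \text{ if }|v|=R.\tag{9}$$
By (7), the inequalities (2) hold with $\delta=R\epsilon$ for all small $h$. The field is Lipschitz on the tube by Lemma 1(ii). ■

Theorems 1 and 2 together give the characterization.

**Corollary 1** *Suppose that (A.1)–(A.3) hold, and fix any nonconstant $f$. The theoretical slope fields of all smooth regression functions, at all bandwidths, are free of closed streamlines if and only if $K$ is Gaussian almost everywhere.*

**Remark.** For nonconstant $f$, Theorem 2(ii) covers the spherical and product forms of the uniform, Epanechnikov, biweight and triweight kernels. Their marginals are symmetric beta distributions, which have kurtosis below three.

For compactly supported kernels, (A.4) omits only a spherically symmetric $K(z)=K_0(|z|)$ combined with a uniform design. This exception is real. Put $K^*(z)=\int_{|z|}^\infty sK_0(s)\,ds$, the shadow of Cheng (1995). Wherever the kernel window lies inside $\mathcal X$, integration by parts gives
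$$C(x)=h^2\,\nabla\!\int K^*(z)\,m(x+hz)\,dz .$$
By Lemma 1, this integral increases along nonconstant streamlines, so no closed streamline of the theoretical field lies in that region.

Theorem 3 transfers traps to the data. As is usual in scale-space asymptotics, the bandwidth is held fixed.

**Theorem 3** *Suppose that (A.1) and (A.2) hold and $K$ is Lipschitz. Fix $h$, and let $\mathcal T$ be a trap for the theoretical slope field. Then almost surely, for all large $n$, the empirical fit exists on $\mathcal T$ and $\mathcal T$ is a trap for the empirical slope field. On $\mathcal T$, the length of that field is eventually bounded below by a positive constant.*

*Proof.* Let $\theta(x)=(\alpha_h(x),\beta_h(x))$ be the theoretical fit, and work with the unnormalized criteria. Fix $\delta>0$. By continuity and compactness, the population criterion at $\theta(x)$ exceeds its maximum on the sphere $|\theta-\theta(x)|=\delta$ by a positive amount, uniformly in $x\in\mathcal T$.

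The integrand is continuous in $(x,\theta)$, and on compact sets it is bounded by a multiple of $1+|Y|$. By the uniform strong law, the empirical criterion eventually satisfies the same strict inequality for all $x\in\mathcal T$. It is then not constant in any direction, so it is strictly concave, and its maximizer lies within $\delta$ of $\theta(x)$.

The empirical field thus converges uniformly on $\mathcal T$. It is Lipschitz by Lemma 1(ii), and the strict inequalities (2) persist with a positive margin. ■

Consequently, any simultaneous confidence regions centred at the estimated slopes, with radii tending uniformly to zero, eventually declare the whole closed streamline significant.

In higher dimensions a ridge can carry much more than a loop. Let $e_1$ be the first coordinate vector of $\mathbb R^{d-1}$.

**Theorem 4** *Suppose that (A.1)–(A.4) hold and $d\ge3$. Let $V=\nabla\Psi+Ae_1$, where $\Psi$ and $A$ are smooth functions on $\mathbb R^{d-1}$. Let $\mathbb B\subset\mathbb R^{d-1}$ be a closed ball and let $\delta>0$. There are a point $y_0$, an orthogonal matrix $(U,\nu_0)$ with last column $\nu_0$, and positive constants $\rho,R,c_1$ with the following property. For all small $h$, some smooth regression function has a theoretical slope field satisfying*
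$$\big|(c_1\epsilon)^{-1}U^\top\beta_h(y_0+\rho Uz+w\nu_0)-V(z)\big|\le\delta\qquad(z\in\mathbb B,\ |w|\le R\epsilon),$$
*and pointing into this slab on both faces $w=\pm R\epsilon$.*

*Proof.* Apply Lemma 5 to the hyperplane through $y_0$ with normal $\nu_0$. Choose $U$ so that $U^\top\lambda(y_0)=\lambda_0e_1$ with $\lambda_0>0$. Put $z=U^\top(x-y_0)/\rho$, $a=A(z)/\lambda_0$ and $S=y_0+\rho U\mathbb B$. Fix $t>0$ with $t\max_{\mathbb B}|A|\le\lambda_0/2$; this choice does not depend on $\rho$. Near $S$ let
$$\phi=-\tfrac12w^2+t\,aw^k/k!,\qquad \psi=t\rho\,\Psi(z)-t\kappa a-x\cdot\big[\mathcal A(-\tfrac12w^2)\big](y_0).$$
By (8), $U^\top W=tV(z)+O(\rho)$ on $S$. Fix $\rho$ so small that $S\subset\mathcal X^\circ$ and the error is at most $t\delta/2$. On $S$, the Hessian of $\phi$ is $\nu_0\nu_0^\top$ times a number that is at most $-1/2$. Both conclusions now follow from (7), with $c_1=c_0t$ and $R=2\max_S|W|+2$. ■

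For $d=3$, every smooth planar field has the required form: take $\Psi=\int_0^{z_2}V_2(z_1,s)\,ds$ and $A=V_1-\partial_1\Psi$. For $d=4$, the class contains the field of Rössler (1976),
$$V=\big(-z_2-z_3,\ \ z_1+0.2z_2,\ \ 0.2+z_3(z_1-5.7)\big),$$
because its last two components form a gradient in $(z_2,z_3)$. The theorem asserts approximation of the field, and makes no claim about its long-time behaviour.

## 5 Discussion

The results give a reason to use the Gaussian kernel in a local likelihood SiZer with several covariates. With this kernel, the streamlines in each row of the display climb a common surface, for any design and any model satisfying (A.1). Every other kernel satisfying (A.2) loses the guarantee. A closed streamline cannot be repaired by a change of metric, since $\oint(G\beta_h)\cdot dx>0$ along it for every positive definite matrix field $G$.

The loops we construct lie on nearly level ridges, and the slope along them is at most of order $h^{r-2}$. Large samples may be needed to detect them, and we have not studied how often they occur at moderate sample sizes. We have also left open kernels without finite moments, local polynomials of higher degree, and whether Theorem 2(ii) holds for $r>4$.

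## 6 Appendix

*Proof of Lemma 3.* Let $u$ be smooth on $\mathcal X$ and zero outside. For $x$ in a compact subset of $\mathcal X^\circ$ and all $z$,
$$u(x+hz)=\sum_{j<r}\frac{(hz\cdot\partial)^ju(x)}{j!}+O(|hz|^r).$$
When $x+hz\notin\mathcal X$, this holds because $|hz|$ is bounded below. Put
$$I_0(u)=\int u(x+hz)K(z)\,dz,\qquad I_1(u)=\int z\,u(x+hz)K(z)\,dz .$$
Up to $O(h^r)$, these agree with the formal series $M(h\partial)u$ and $(\nabla M)(h\partial)u$. The errors are controlled by the $C^r$ norm of $u$. Moreover,
$$h^{-1}C=\frac{I_0(f)I_1(fm)-I_0(fm)I_1(f)}{I_0(f)^2}.$$
Since $f$ is positive, we may compute this quotient with formal series modulo $h^r$.

In case (a), $\nabla M=M\nabla\Lambda$, and $\nabla\Lambda(\zeta)$ equals $\zeta+q(\zeta)$ up to terms of degree at least $r$. Hence
$$(\nabla M)(h\partial)u=h\nabla\{M(h\partial)u\}+h^{r-1}q(\partial)u\pmod{h^r}.$$
By the quotient rule,
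$$h^{-1}C=h\,\nabla\frac{M(h\partial)(fm)}{M(h\partial)f}+h^{r-1}\mathcal Am\pmod{h^r}.$$
Define $D_jm$ as the coefficient of $h^j$ in the ratio. Then $D_0m=m$, and $D_1=0$ because $M_1=0$. This proves (6).

In case (b),
$$h^{-1}C=\sum_{j=2}^rh^{j-1}(\nabla M_j)(\partial)m+O(h^r).$$
For $j<r$ we have $M_j(\zeta)=\mu_j|\zeta|^j$, where $\mu_2=1/2$ and $\mu_j=0$ for odd $j$. Thus (6) holds with $D_{j-2}=j\mu_j\Delta^{(j-2)/2}$ for even $j<r$, and with all the remaining operators equal to zero. ■

*Proof of Theorem 2(ii).* We place a sequence of ridges side by side, each serving one interval of bandwidths. Take $\gamma,\phi,\psi,W,R$ from the proof of (i), and put $\phi_*=\psi-D_{r-2}\phi$. Choose $\vartheta\in(0,1)$ so close to one that the expressions in (9) keep their strict signs when $W$ is replaced by $W+\sigma\nabla\phi_*$, for all $0\le\sigma\le\vartheta^{-2}-1$.

Let $\Theta_i$ be the dilation by $1+1/i$ about the centre of $\gamma$, and set
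$$\gamma_i=\Theta_i\gamma,\qquad h_i=\vartheta^i,\qquad \xi_i=\phi\circ\Theta_i^{-1}+h_i^{r-2}\phi_* .$$
Then $\xi_i\to\phi$ in every $C^j$ norm. Neighbouring circles are at distance of order $i^{-2}$. We can therefore choose smooth cutoffs $\omega_i$ with disjoint supports, equal to one within distance $c_3i^{-2}$ of $\gamma_i$ for some $c_3>0$, whose $j$th derivatives are $O(i^{2j})$. Define
$$m=m_0+\sum_{i\ge i_0}e^{-\sqrt i}\,\omega_i\,\xi_i .$$
The series converges in every $C^j$ norm. For large $i_0$, the circles lie in a compact subset of $\mathcal X^\circ$ and $m$ takes values in $\mathcal Y$.

Let $h\in[h_{i+1},h_i]$ and $x=\Theta_iy+\epsilon v$, where $y\in\gamma$ and $|v|\le R$. For large $i$, the bounded function $m-m_0-e^{-\sqrt i}\xi_i$ vanishes within distance $c_3i^{-2}/2$ of $x$. By Markov's inequality, its contribution to $C(x)$ is
$$O\{(hi^2)^{r+1}\}=o(e^{-\sqrt i}h^r).$$
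Since $r\le4$ and $D_1=0$, the sum in (6) has no terms other than $j=0$ and $j=r-2$. Applying (6) to $\xi_i$ gives
$$e^{\sqrt i}h^{-2}C(x)=\epsilon\,\{\nabla^2\phi(y)v+W(y)+\sigma\nabla\phi_*(y)+o(1)\},\qquad \sigma=(h_i/h)^{r-2}-1,$$
uniformly as $i\to\infty$. Here $0\le\sigma\le\vartheta^{-2}-1$.

The error in Lemma 2 is multiplicative, so the same expansion holds for $e^{\sqrt i}\beta_h(x)/g'(m_0)$. The tangent of $\gamma_i$ at $\Theta_iy$ is $T(y)$. By the choice of $\vartheta$, the tube of radius $R\epsilon$ around $\gamma_i$ is a trap for all large $i$ and all $h\in[h_{i+1},h_i]$. These intervals cover all sufficiently small bandwidths. ■
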